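# Stability and Blind Spots of Graph Neural Networks with Local Graph Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing networks supplied with vertex-level homomorphism counts of patterns from a finite set $\mathcal F$ fail to distinguish two graphs exactly when the graphs have equal homomorphism counts from all $\mathcal F$-pattern trees. We prove that this characterisation is stable for triangle-connected patterns, which include all cliques on at least three vertices and almost all graphs. Two large graphs have nearly equal pattern tree densities if and only if $o(n^2)$ edge edits make them exactly indistinguishable. For any finite set of cycles and triangle-connected patterns, we also construct $2^{\binom n2-O(n^{2-\varepsilon})}$ mutually indistinguishable graphs. Almost every graph lies within $o(n^2)$ edits of this one family. Both statements fail for the 2-dimensional Weisfeiler-Leman test, whose classes have at most $2^{\binom n2-\Omega(n^2)}$ members. On this scale, these local graph parameters close none of the gap between ordinary and higher-order networks.

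## 1 Introduction

**Context.** Message passing neural networks (MPNNs) distinguish no more graphs than the Weisfeiler-Leman test, WL (Morris et al., 2019; Xu et al., 2019). One remedy is to pass messages between tuples of vertices, which leads to the costly $k$-WL hierarchy. A cheaper remedy is to count small patterns at each vertex once and use the counts as input features.

Barceló et al. (2021) formalised the second approach as $\mathcal F$-MPNNs. They characterised its power by a test called $\mathcal F$-WL and by homomorphism counts of $\mathcal F$-pattern trees. They also showed that clique patterns separate graphs beyond any given level of the hierarchy, although no finite $\mathcal F$ captures 2-WL.

Such comparisons rest on individual pairs of graphs. They do not tell us *how much* of the weakness of MPNNs the patterns remove. Asking about almost all graphs does not help, since WL already identifies almost all graphs (Babai et al., 1980). We therefore ask two quantitative questions. How far is a given pair of graphs from being indistinguishable? And how many graphs can be mutually indistinguishable?

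One might expect patterns to change both answers drastically. Indistinguishability now requires exact coincidences of nonlinear counts at every vertex, and in a dense graph one edge can affect the triangle counts of linearly many vertices.

**Contributions.** We show that this expectation is wrong for the patterns below, and right for higher-order networks.

1. We prove a stability theorem for the pattern tree characterisation. For triangle-connected patterns, two graphs can be made $\mathcal F$-WL-equivalent by $o(n^2)$ edits if and only if their pattern tree densities agree asymptotically (Theorem 1). This describes what $\mathcal F$-MPNNs of any depth and width can compute robustly on dense graphs.

2. For every finite set of cycles and triangle-connected patterns, some $\mathcal F$-WL class contains $2^{\binom n2-O(n^{2-\varepsilon})}$ of the $2^{\binom n2}$ graphs on $n$ vertices (Theorem 2). This covers every set of homomorphism counts used in the experiments of Barceló et al. (2021).

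3. For $k\ge2$, every $k$-WL class contains only a $2^{-\Omega(n^2)}$ fraction of all graphs (Theorem 3). As a consequence, the characterisation of $k$-WL by graphs of treewidth $k$ is not stable.

The results do not cover all patterns. Theorem 1 excludes cycles of length at least four, and neither Theorem 1 nor Theorem 2 applies to $K_{2,3}$. Proofs are in the appendix.

**Related Work.** The exact expressive power of homomorphism counts has been studied further by Jin et al. (2024) and Zhang et al. (2024).

The work closest to Theorem 1 concerns $\mathcal F=\emptyset$. Grebík and Rocha (2022) characterised graphons with equal tree densities, and Böker (2021) and Böker et al. (2023) developed the corresponding metrics. Hladký and Hng (2023) proved that such graphons are limits, in cut distance, of exactly WL-equivalent graphs. Theorem 1 edits the given graphs and must also solve the nonlinear equations imposed by the patterns. Its first step adapts the argument of Grebík and Rocha.

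For $\mathcal F=\emptyset$, Theorem 2 follows from the enumeration of regular graphs (McKay and Wormald, 1990). Sah and Sawhney (2022) studied global subgraph counts in dense regular graphs, and Isaev et al. (2026) studied colour refinement on random regular graphs started from a non-trivial colouring. Even for the triangle pattern, we know of no earlier bound on class sizes beyond the easy Proposition 1.

Our gadgets use twisted covers in the spirit of Cai et al. (1992), and blow-ups in the spirit of Erdős et al. (1979). A divisibility step uses the idea behind the theorem of Warning (1935), with the standard encoding of binary digits by binomial coefficients.

## 2 Patterns and Partitions

**Graphs.** Graphs are simple and undirected and carry no vertex labels. An $n$-vertex graph has vertex set $\{1,\dots,n\}$, and a random graph is uniform among these. Counting up to isomorphism would change none of our bounds on class sizes. An *edit* adds or deletes one edge.

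A *pattern* $P$ is a connected graph with a root $r$, and $|P|$ is its number of vertices. We write $\hom(P,G^v)$ for the number of homomorphisms from $P$ to $G$ that send $r$ to $v$. The *density* of a graph $T$ in $G$ is $t(T,G)=\hom(T,G)/n^{|T|}$.

**The $\mathcal F$-WL test.** This test is colour refinement started from the vectors
$$\mathbf h(G,v)=\big(\hom(P,G^v)\big)_{P\in\mathcal F}.$$
We write $G\equiv_{\mathcal F}H$ if both graphs have the same multiset of colours in every round.

An *$\mathcal F$-pattern tree* arises from a tree by gluing copies of patterns from $\mathcal F$, at their roots, to vertices of the tree. Barceló et al. (2021, Proposition 1 and Theorem 1) prove that no $\mathcal F$-MPNN distinguishes equivalent graphs, and that
$$G\equiv_{\mathcal F}H\iff \hom(T,G)=\hom(T,H)\ \text{ for all $\mathcal F$-pattern trees }T.\tag{1}$$

**Equitable partitions.** A partition $V_1,\dots,V_q$ of the vertices is *equitable* if the number of neighbours in $V_b$ of a vertex in $V_a$ depends only on $a$ and $b$. Two graphs have a *common equitable partition* if they have equitable partitions with the same part sizes and the same such numbers. Induction on the rounds gives the following.

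**Lemma 1.** *Suppose that $G$ and $H$ have a common equitable partition, and that $\mathbf h$ is constant on each part, with the same value in both graphs. Then $G\equiv_{\mathcal F}H$.*

**Triangle-connected patterns.** A graph is *triangle-connected* if its vertices are covered by a family of triangles that is connected under the relation of sharing an edge. Examples are wheels and all 2-connected chordal graphs, including the cliques $K_3,K_4,\dots$. Almost all graphs are triangle-connected, since almost all graphs are connected and have connected neighbourhoods with at least two vertices.

Triangle-connected graphs are 2-connected, and their homomorphic images are again triangle-connected.

## 3 Stability of the Pattern Tree Characterisation

The equivalence (1) concerns exact equality of integers. Our first theorem shows that every approximate solution of these equations is close to an exact one.

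**Theorem 1.** *Let $\mathcal F$ be a finite set of triangle-connected patterns. Let $G_n$ and $H_n$ be $n$-vertex graphs, for infinitely many $n$. The following are equivalent.*

*(a) $t(T,G_n)-t(T,H_n)\to0$ for every $\mathcal F$-pattern tree $T$.*

*(b) There are graphs $G_n'\equiv_{\mathcal F}H_n'$ obtained from $G_n$ and $H_n$ by $o(n^2)$ edits.*

Call a real-valued graph function $f$ *robust* if $f(G_n)-f(G_n')\to0$ whenever $G_n$ and $G_n'$ differ by $o(n^2)$ edits. Every continuous function of finitely many pattern tree densities is robust and $\equiv_{\mathcal F}$-invariant. Theorem 1 gives a converse.

**Corollary 1.** *Let $\mathcal F$ be as in Theorem 1, and let $f$ be robust and $\equiv_{\mathcal F}$-invariant. For every $\varepsilon>0$ there are $\delta>0$ and finitely many $\mathcal F$-pattern trees with the following property. For all large $n$, if their densities in two $n$-vertex graphs $G,H$ differ by at most $\delta$, then $|f(G)-f(H)|\le\varepsilon$.*

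Here $f$ may be computed by a different $\mathcal F$-MPNN for each $n$, with unbounded depth and discontinuous layers. Only the resulting function has to be robust.

The main difficulty in Theorem 1 is to correct the counts at each vertex without disturbing those at other vertices. We do this with gadgets called *switches*. A switch adds copies of a pattern at chosen vertices, while its own vertices receive colours that do not reveal the choice. Attaching switches to independent sets makes their effects add up exactly, so errors can be removed one binary digit at a time.

## 4 How Many Graphs Can $\mathcal F$-MPNNs Confuse?

Symmetry alone gives large classes for all patterns.

**Proposition 1.** *For every finite $\mathcal F$, some $\equiv_{\mathcal F}$-class contains $2^{n^2/8-O(n\log n)}$ graphs on $n$ vertices.*

This is still a $2^{-\Theta(n^2)}$ fraction of all graphs. Symmetry cannot remove the quadratic loss, since at most $2^{n^2/4+O(n\log n)}$ graphs have an automorphism without fixed points. Switches do remove it.

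**Theorem 2.** *Let $\mathcal F$ be a finite set of cycles and triangle-connected patterns, each with at most $m$ vertices, where $m\ge3$. Put $\varepsilon=1/(60m)$. Then some $\equiv_{\mathcal F}$-class contains*
$$2^{\binom n2-O(n^{2-\varepsilon})}$$
*graphs on $n$ vertices.*

In the worst case, all $\mathcal F$-MPNNs together thus reveal only a vanishing fraction of the bits of their input. The class responsible for this is also close to almost every graph.

**Corollary 2.** *In the setting of Theorem 2, two independent random graphs are equivalent with probability at least $2^{-O(n^{2-\varepsilon})}$. Moreover, there is a single class such that, with probability tending to one, a random graph is within $O(n^{2-\varepsilon/2})$ edits of a member of that class.*

Cycles need an additional idea, because a closed walk can leave a switch, wander through the graph and enter another switch. We attach the switches along mutually orthogonal vectors in the kernel of the adjacency matrix. All such mixed walks then contribute equally to the vertices of each part.

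## 5 A Comparison with Higher-Order Tests

We use the same version of $k$-WL as Barceló et al. (2021), which corresponds to counting logic with $k+1$ variables.

**Theorem 3.** *There is $c>0$ such that, for all large $n$ and all $k\ge2$, every $k$-WL class contains at most $2^{\binom n2-cn^2}$ graphs on $n$ vertices.*

The proof only uses the ability to mark one vertex and then run WL. For comparison, take $\mathcal F=\{K_3,\dots,K_{100}\}$. This test separates some graphs that 98-WL does not (Barceló et al., 2021, Theorem 2). By Theorems 2 and 3, it nevertheless confuses $2^{\Omega(n^2)}$ times as many pairs as 2-WL.

Equivalence under $k$-WL is characterised by homomorphism counts from graphs of treewidth at most $k$ (Dvořák, 2010; Dell et al., 2018). Two independent random graphs have asymptotically equal densities of *all* graphs. The next statement therefore rules out an analogue of Theorem 1.

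**Corollary 3.** *There is $c'>0$ such that, with probability tending to one, two independent random graphs cannot be made 2-WL-equivalent by $c'n^2$ edits in each.*

## 6 Conclusion

Counts of cycles and triangle-connected patterns leave classes of almost full entropy, and marking a single vertex already rules such classes out. For triangle-connected patterns, the robust expressive power of $\mathcal F$-MPNNs is exactly that of pattern tree densities. These results concern dense graphs and make no claim about sparse inputs such as molecules.

We leave open whether Theorems 1 and 2 hold for every finite set of patterns. We conjecture that the error term in Theorem 2 can be reduced to $O(n\log n)$.

## References

- L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM J. Comput.* 9, 1980.
- P. Barceló, F. Geerts, J. Reutter, M. Ryschkov. Graph neural networks with local graph parameters. arXiv:2106.06707, 2021.
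- J. Böker. Graph similarity and homomorphism densities. *ICALP*, 2021.
- J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.
- Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64, 2010.
- P. Erdős, L. Lovász, J. Spencer. Strong independence of graphcopy functions. In *Graph Theory and Related Topics*, 1979.
- J. Grebík, I. Rocha. Fractional isomorphism of graphons. *Combinatorica* 42, 2022.
- J. Hladký, E. K. Hng. Approximating fractionally isomorphic graphons. *European J. Combin.* 113, 2023.
- M. Isaev, T. Makai, B. McKay, P. Prałat, J. Tan, M. Zhukovskii. Canonical labelling of random regular graphs. arXiv:2602.17567, 2026.
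- E. Jin, M. Bronstein, İ. İ. Ceylan, M. Lanzinger. Homomorphism counts for graph neural networks: all about that basis. arXiv:2402.08595, 2024.
- L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
- B. McKay, N. Wormald. Asymptotic enumeration by degree sequence of graphs of high degree. *European J. Combin.* 11, 1990.
- C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.
- A. Sah, M. Sawhney. Subgraph distributions in dense random regular graphs. arXiv:2209.00734, 2022.
- A. Schrijver. *Combinatorial Optimization*. Springer, 2003.
- E. Warning. Bemerkung zur vorstehenden Arbeit von Herrn Chevalley. *Abh. Math. Sem. Univ. Hamburg* 11, 1935.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
- B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, L. Wang. Beyond Weisfeiler-Lehman: a quantitative framework for GNN expressiveness. arXiv:2401.08514, 2024.

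# Appendix

## A Switches

Fix $m\ge3$ bounding the sizes of the patterns in $\mathcal F$. Implicit constants depend only on $m$.

Let $\mathcal B$ contain all triangle-connected patterns with at most $m$ vertices, up to rooted isomorphism. For such a pattern $P$, let $c_P(G,v)$ count the subgraphs of $G$ that, when rooted at $v$, are isomorphic to $P$. In the proof of Theorem 2, $\mathcal B$ also contains the cycles $C_4,\dots,C_m$, for which we set $c_{C_\ell}(G,v)=\frac12\hom(C_\ell,G^v)$.

We write $\mathbf c(G,v)=(c_P(G,v))_{P\in\mathcal B}$, and take this vector to be zero if $v$ is not in $G$. A vector $\mathbf z$ indexed by patterns is *$\eta$-small* if $|z_P|\le\eta n^{|P|-1}$ for all $P$. Throughout this section, $1/n\le\eta\le1$.

### A.1 Additivity

**Lemma 2.** *Let $G^*$ arise from $G$ by adding disjoint vertex sets $D_s$, with no edges between different sets, such that the neighbours of $D_s$ in $G$ lie in an independent set $R_s$ of $G$. Let $\Gamma_s$ be the subgraph induced by $D_s\cup R_s$. Then for every triangle-connected $P$ and every vertex $v$,*
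$$c_P(G^*,v)=c_P(G,v)+\sum_s c_P(\Gamma_s,v).$$

*Proof.* A triangle that meets $D_s$ lies in $D_s\cup R_s$ and has at most one vertex in $R_s$. Each of its edges therefore meets $D_s$, and so does every triangle that shares an edge with it. Hence a copy of $P$ that meets $D_s$ lies in $\Gamma_s$. A copy that meets no $D_s$ lies in $G$, and it lies in no $\Gamma_s$ because $R_s$ is independent. ∎

### A.2 The construction

Let $\Sigma$ be a set of two or three *sheets*. A *port* is a set $R$ of at most $n$ vertices with two partial maps $g,g':R\to\Sigma$.

The *state* of $v\in R$ is $(g(v),g'(v))$, where entries may be undefined. The vertex is *active* if both entries are defined, and *marked* if they are also equal. The *table* of the port records the number of vertices in each state. It is *symmetric* if it is unchanged when any one permutation of $\Sigma$ is applied to both entries.

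For each $P\in\mathcal B$, fix a neighbour $x_P$ of its root $r$. Take $S\subseteq E(P)$ and positive integers $w_x$ for the vertices $x\ne r$ of $P$. The associated *switch* $\Gamma$ consists of the port and of *inner vertices* $(x,i,\sigma)$, where $x\ne r$, $1\le i\le w_x$ and $\sigma\in\Sigma$. Its edges are as follows.

- For $xy\in S$ with $x,y\neq r$, join every $(x,i,\sigma)$ to every $(y,i',\sigma)$ in the same sheet.
- For $rx\in S$ with $x\ne x_P$, join $v\in R$ to every $(x,i,g(v))$, if $g(v)$ is defined.
- If $rx_P\in S$, join $v\in R$ to every $(x_P,i,g'(v))$, if $g'(v)$ is defined.

The sets $\{(x,i,\sigma):\sigma\in\Sigma\}$ are the *fibres* of the switch. Sending $R$ to $r$ and $(x,i,\sigma)$ to $x$ is a homomorphism to $P$. The image of an edge is its *type*.

For $j\ge0$, fix powers of two $w_x\le2^{1+j/(|P|-1)}$ whose product is $2^j$. We call the resulting graph a *$(P,j,S)$-switch*.

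**Lemma 3.** *Fix a symmetric table that has both marked and unmarked active vertices, and let $\Gamma$ be a $(P,j,S)$-switch with this table.*

*(i) The vector $\mathbf c(\Gamma,\cdot)$ is constant on each fibre. It agrees on port vertices whose states differ by a permutation of $\Sigma$. For active $v$,*
$$\mathbf c(\Gamma,v)=\mathbf a_{P,j,S}+[v\text{ is marked}]\,\mathbf b_{P,j,S},$$
*where $\mathbf b_{P,j,S}$ is integral. All these values depend only on $P,j,S$ and the table.*

*(ii) Put $\mathbf y_{P,j}=\sum_{S}(-1)^{|E(P)\setminus S|}\,\mathbf b_{P,j,S}$. Its $P$-coordinate is $2^j$. Its $Q$-coordinate is zero if $Q\ne P$ and $|Q|\le|P|$, and is $O(2^j|\Gamma|^{|Q|-|P|})$ if $|Q|>|P|$.*

*Proof.* (i) The table determines $\Gamma$ up to isomorphism. Port vertices with equal states are twins, and every permutation of the sheets extends to an automorphism. So the marked vertices lie in one orbit, as do the unmarked active vertices.

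Integrality needs an argument only for cycles. Reversal pairs off the closed walks of length $\ell$ at $v$, apart from the palindromic ones. There are none of these for odd $\ell$. For even $\ell$ they correspond to the walks of length $\ell/2$ from $v$. All active vertices have equally many such walks. Indeed, we obtain an equitable partition by taking the fibres and grouping the port vertices according to which of $g,g'$ are defined.

(ii) By inclusion–exclusion, the alternating sum of $c_Q(\Gamma,v)$ over $S$ counts only those copies of $Q$ that use every edge type. For cycles, it counts such homomorphisms with weight $\frac12$.

Such a copy gives a root-preserving homomorphism from $Q$ to $P$ that is surjective on vertices and edges. Hence $|Q|>|P|$, or this map is an isomorphism.

Suppose that $Q=P$. Since $P-r$ is connected, the inner vertices of the copy lie in one sheet. Since $r$ has degree at least two, this sheet equals both $g(v)$ and $g'(v)$. The count is therefore $\prod_x w_x=2^j$ if $v$ is marked, and zero otherwise.

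Suppose that $|Q|>|P|$. For each $x\ne r$, some vertex of $Q$ is mapped to one of the at most $3w_x$ vertices over $x$. The root is fixed, and each of the other $|Q|-|P|$ vertices has at most $|\Gamma|$ possible images. ∎

**Lemma 4.** *There are integers $J_P$, depending only on $m,\eta,n$ and satisfying $2^{J_P}=O(\eta n^{|P|-1})$, with the following property. Every map $\mathbf z$ from a finite set $X$ to the $\eta$-small vectors in $\mathbb Z^{\mathcal B}$ can be written as*
$$\mathbf z=\sum_{P\in\mathcal B}\ \sum_{j=0}^{J_P}\phi_{P,j}\,\mathbf y_{P,j},\qquad \phi_{P,j}:X\to\{0,\pm1\}.$$
*If $\mathbf z$ sums to zero, then every $\phi_{P,j}$ can be chosen to sum to zero. One switch for each $(P,j,S)$ with $j\le J_P$ requires $O(\eta^{1/m}n)$ inner vertices in total.*

*Proof.* An integer function $z$ with $|z|\le2^J$ equals $\sum_{j\le J}2^j\phi_j$ for functions $\phi_j$ with values in $\{0,\pm1\}$. This is clear for $J=0$. Otherwise, let $\phi_0$ be $\pm1$ where $z$ is odd and zero elsewhere, and continue with $(z-\phi_0)/2$. If $z$ sums to zero, it is odd at an even number of points, so we can use both signs equally often.

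Apply this to the coordinates of $\mathbf z$ in order of increasing $|P|$, each time subtracting $\sum_j\phi_{P,j}\mathbf y_{P,j}$. Inductively, the switches involved have $O(n)$ vertices. By Lemma 3(ii), the subtraction clears coordinate $P$, leaves earlier coordinates unchanged, and keeps the remainder $O(\eta)$-small. It also preserves a zero sum.

The bounds on the weights grow geometrically in $j$, up to $O(\eta^{1/(|P|-1)}n)$. This gives the last claim. ∎

### A.3 Three auxiliary lemmas

In this subsection, $\mathcal B$ and $\mathcal F$ contain only triangle-connected patterns. The first lemma realises the digits $\phi_{P,j}$ by ports.

**Lemma 5.** *Let $R$ be a disjoint union of $T$ triples, where $12\mid T$, and let $\phi:R\to\{0,\pm1\}$ sum to zero. There are 60 ports on $R$ with three sheets such that:*

- *in each port, $g$ and $g'$ are bijective on every triple;*
- *all ports have the same symmetric table, which depends only on $T$;*
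- *each $v$ is marked in exactly $10+\phi(v)$ ports.*

*Proof.* Call a set of $T/2$ vertices from distinct triples a *marking*. Every marking is the set of marked vertices of a suitable port. To see this, let $g$ be a bijection on each triple and put $g'=\pi\circ g$. On a triple that meets the marking, let $\pi$ be a transposition, and choose $g$ so that $\pi$ fixes the image of the selected vertex. On the other triples, let $\pi$ be a 3-cycle. Use each transposition $T/6$ times and each 3-cycle $T/4$ times. The resulting table is symmetric and does not depend on the marking.

Pair the vertices where $\phi=1$ with those where $\phi=-1$. Each pair shares a triple with at most four other pairs. So the pairs split into five groups, within each of which no two pairs meet a common triple. Halving gives ten such groups with at most $T/2$ pairs each.

A group with $p$ pairs avoids at least $T-2p\ge T/2-p$ triples. Choose one vertex from each of $T/2-p$ of these. Add the chosen vertices both to the positive and to the negative vertices of the group. This gives markings $M^+$ and $M^-$, and the group contributes $1_{M^+}-1_{M^-}$ to $\phi$.

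The complement of $M^-$ is a disjoint union of five markings. Hence $10+\phi$ is a sum of 60 indicators of markings. ∎

These ports cannot change the total of a count in a way that depends on $\phi$. The next lemma adjusts totals.

**Lemma 6.** *For each unrooted triangle-connected graph $Q$ with at most $m$ vertices, let $z_Q$ be an integer with $|z_Q|\le\eta n^{|Q|}$. There are graphs $X,Y$ on the same $O(\eta^{1/m}n)$ vertices such that $X$ has exactly $z_Q$ more copies of each $Q$ than $Y$. They have a common equitable partition into triples, and the triples can be grouped into $m$ sets that are independent in both graphs.*

*Proof.* Root a graph $P$ arbitrarily. Choose powers of two $w_x\le2^{1+j/|P|}$ for all its vertices, including $r$, with product $2^j$. Use a port made of $w_r$ triples, with $g$ bijective on each triple and $g'=\pi\circ g$.

Consider two versions of the switch, in which $\pi$ is a fixed transposition or a fixed 3-cycle. The port triples and fibres form a common equitable partition of both versions. The homomorphism to $P$ groups them into independent sets.

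As in Lemma 3(ii), the alternating sum over $S$ counts the copies that use all edge types. There are $2^j$ such copies of $P$ in the first version and none in the second. There are none of any other graph with at most $|P|$ vertices. A larger graph $Q$ has $O(2^j|\Gamma|^{|Q|-|P|})$ such copies.

The argument of Lemma 4, with all exponents raised by one, writes $(z_Q)$ as a signed sum of the differences between the two versions. For each summand, put one version into $X$ and the other into $Y$, according to its sign. ∎

Finally, we pass between homomorphisms and copies. Classifying homomorphisms by their images gives $\mathbf h=L\mathbf c$ for an integer matrix $L$. Put $\Lambda=L\mathbb Z^{\mathcal B}$.

**Lemma 7.** *Every $\eta$-small vector in $\Lambda$ has an $O(\eta)$-small preimage in $\mathbb Z^{\mathcal B}$. If at most $n$ such vectors sum to zero, their preimages can be chosen to sum to zero. The first statement also holds for unrooted counts, with $n^{|P|}$ in place of $n^{|P|-1}$.*

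*Proof.* We have $L_{PP}>0$, and $L_{PQ}=0$ unless $Q=P$ or $|Q|<|P|$. The columns indexed by $\mathcal F$ thus form an invertible triangular matrix. Its inverse gives an $O(\eta)$-small real preimage, which depends linearly on the given vector.

The integer preimages form a coset of a full lattice in $\ker L$. One of them is therefore within $O(1)$ of the real preimage. The unrooted case is identical.

If the given vectors sum to zero, the sum of their integer preimages lies in $\ker L$ and has entries $O(n)$. Subtract it from one of the preimages. That preimage stays $O(\eta)$-small, because every pattern has at least three vertices. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 1

The implication from (b) to (a) follows from (1), since $o(n^2)$ edits change each density by $o(1)$.

Assume (a), and fix an integer $N>m$. It suffices to show that every subsequence has a further subsequence along which $O(n^2/N)$ edits give equivalent graphs.

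We use a small constant $\eta>0$, and take $n$ large in terms of all other choices. The symbol $\theta$ stands for quantities that tend to zero with $\eta$ when $m$ and $N$ are fixed. We keep the names $G$ and $H$ for the graphs while we edit them.

**Step 1: a common approximate partition.** Pass to a subsequence and number the vertices so that the step functions of $G_n$ and $H_n$ converge in cut norm to graphons $U$ and $W$. This is possible by the compactness of the graphon space and by Lovász (2012, Theorem 11.59). By (a), $U$ and $W$ have equal pattern tree densities.

Let $\mathcal T$ be the countable set of $\mathcal F$-pattern trees rooted at a vertex of the underlying tree. Let $\iota_U(x)\in[0,1]^{\mathcal T}$ list their rooted densities in $U$ at $x$. Let $\nu$ be the image of Lebesgue measure under $\iota_U$, and let $\lambda$ be the image of $U(x,y)\,dx\,dy$ under $\iota_U\times\iota_U$.

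Pattern trees are closed under identifying roots and under joining two roots by an edge. So all moments of $\nu$ and $\lambda$ are pattern tree densities, and $W$ gives the same two measures. As $\lambda\le\nu\otimes\nu$, the measure $\lambda$ has a symmetric density $\kappa$ with values in $[0,1]$.

We claim that for every bounded Borel function $f$ and almost every $x$,
$$\int U(x,y)f(\iota_U(y))\,dy=\int\kappa(\iota_U(x),\xi)f(\xi)\,d\nu(\xi).\tag{2}$$
If $f$ is a monomial, the left side is a coordinate of $\iota_U(x)$. Polynomials are dense in $L^2(\nu)$, so the left side is always a function of $\iota_U(x)$. By the definition of $\kappa$, both sides have the same integral against every bounded function of $\iota_U(x)$. This proves (2), which also holds for $W$.

Choose a finite Borel partition $C_1,\dots,C_q$ of $[0,1]^{\mathcal T}$ with two properties. First, $\kappa$ is within $\eta$ in $L^1$ of a symmetric step function with values $p_{ab}\in[0,1]$ on $C_a\times C_b$. Second, the coordinate of each $P\in\mathcal F$ is within $\eta$ of a constant $f_{P,a}$ on $C_a$.

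Partition the vertices of $G$ into sets $V_a$ whose associated unions of intervals converge in measure to $\iota_U^{-1}(C_a)$. Do the same for $H$. For $v\in V_a$, put
$$e(v,b)=\big|\,|N_G(v)\cap V_b|-p_{ab}|V_b|\,\big|,$$
$$\operatorname{err}(v)=\frac1n\sum_be(v,b)+\sum_{P\in\mathcal F}\Big|\frac{\hom(P,G^v)}{n^{|P|-1}}-f_{P,a}\Big|.$$

Cut norm convergence implies $L^1$ convergence of degrees into a fixed set, and of rooted densities. To see this, test against the sign of the difference and replace the edges one at a time. By (2), the average of $\operatorname{err}(v)$ is therefore $O(\eta)$ in both graphs.

**Step 2: independent sets and a reserve.** To *discard* a vertex means to delete its edges and remove it from the partition.

Colour all vertices independently and uniformly with $0,\dots,N-1$. Discard the vertices of colour $0$, which form the *reserve*. Delete all monochromatic edges, and refine the partition by colour.

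We keep the numbers $p_{ab}$ between parts of different colours and use $0$ between parts of the same colour. We multiply $f_{P,a}$ by the probability that a random colouring of $P$, with root colour $1$, is proper and avoids $0$.

By McDiarmid's inequality, with high probability all part sizes, degrees into parts and rooted densities are within a normalised $o(1)$ of their expectations, given the colour of the vertex concerned. So we can choose colourings such that:

- we have made $O(n^2/N)$ edits;
- each reserve has between $n/(2N)$ and $2n/N$ vertices;
- corresponding parts differ in size by $o(n)$;
- the average error is still $O(\eta)$.

**Step 3: small errors at every vertex.** Round each $p_{ab}$ to a multiple of $1/M$, where $M=\lceil1/\eta\rceil$. Discard all vertices with error above $\sqrt\eta$. Discard further vertices until corresponding parts of $G$ and $H$ have equal sizes divisible by $3M$. This affects $O(\sqrt\eta\,n)$ vertices, so every remaining vertex has error $O(\sqrt\eta)$.

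Next, discard from both graphs each part $V_b$ for which $\sum_ve(v,b)>\eta^{1/4}n|V_b|$ holds in one of them. These parts have $O(\eta^{1/4}n)$ vertices in total. For some $\zeta=O(\eta^{1/4})$, both graphs now satisfy
$$\operatorname{err}(v)\le\zeta\ \text{ for all }v,\qquad\sum_ve(v,b)\le\zeta n|V_b|\ \text{ for all }b.\tag{3}$$
After renaming the vertices of $H$, we may assume that the parts are the same sets in both graphs.

**Step 4: exact degrees.** Let $\gamma=\zeta^{1/3}$. Call $v$ *bad for $b$* if $e(v,b)>\gamma|V_b|$. Call a pair of parts $V_a,V_b$ *bad* if more than a $\gamma$-fraction of one of them is bad for the other.

By (3), the parts for which a given vertex is bad have total size at most $\zeta n/\gamma\le\gamma n$. The parts that form a bad pair with a given part have total size at most $2\zeta n/\gamma^2=2\gamma n$.

Consider the adjacency matrix between two parts, and write $p=p_{ab}$. We replace it by a matrix with entries in $[0,1]$ whose rows and columns all have mean $p$. If the pair is bad, or if $\min(p,1-p)<\sqrt\gamma$, we use the constant matrix $p$. Otherwise we proceed as follows.

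1. Replace the bad rows and columns by the constant $p$. All row and column means are now within $2\gamma$ of $p$.
2. From each entry, subtract the deviations from $p$ of its row mean and its column mean, and add that of the overall mean. All means become $p$, and entries move by at most $6\gamma$.
3. Take the convex combination with the constant matrix $p$, giving the latter weight $6\sqrt\gamma$. All entries now lie in $[0,1]$.

Summed over all parts, the row of each vertex has moved by $O(\sqrt\gamma\,n)$ in $\ell_1$.

The incidence matrix of a union of two laminar families is totally unimodular (Schrijver, 2003, Theorem 41.11). We can thus round the entries to $0$ or $1$ so that the sum over each member of either family is rounded up or down. For one family, take each row together with the set of its original 1-entries. For the other, do the same with the columns. The row and column sums are integers, so they are preserved. The distance of a row or column from the original grows by at most two.

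Pairs of parts with the same colour remain empty. Each vertex is incident with at most $\theta n$ edits, so its vector $\mathbf h$ changes by a $\theta$-small vector. We have reached the following situation.

> $(*)$ The graphs have a common equitable partition of their non-discarded vertices, with part sizes divisible by 3. The parts can be grouped into $N$ independent sets. The vectors $\mathbf h$ of any two vertices in the same part, taken in either graph, differ by a $\theta$-small vector.

**Step 5: exact totals.** By $(*)$, we have $|\hom(P,G)-\hom(P,H)|\le\theta n^{|P|}$ for $P\in\mathcal F$. Lemmas 7 and 6 give graphs $X,Y$ on at most $\theta n$ vertices such that adding $X$ to $G$ and $Y$ to $H$, disjointly, makes these totals equal. We place them in the reserve.

Apply Lemma 6 again, with $z_Q\in\{0,1,2\}$ congruent modulo 3 to the current number of copies of $Q$ in $G$. This gives graphs $X',Y'$ on $o(n)$ vertices. Add two copies of $X'$ and one copy of $Y'$ to both graphs. The number of copies of each $Q$ in $G$ is now divisible by 3. Therefore
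$$\sum_v\mathbf h(G,v)=\sum_v\mathbf h(H,v)\in3\Lambda.\tag{4}$$
The new components have at most $\theta n$ vertices, so their vectors $\mathbf h$ are $\theta$-small. Hence $(*)$ still holds, with their triples as new parts.

**Step 6: exact counts at every vertex.** Take a set $Z$ of between $n/(10N)$ and $n/(5N)$ unused reserve vertices, and cut it into triples, each of which becomes a part. Group the other parts into independent sets $I_1,\dots,I_N$. Add a few isolated triples so that each $R_s=I_s\cup Z$ has size divisible by 36.

We choose a *target* in $\Lambda$ for each part. For a part outside $Z$, it is $\mathbf h(G,v)$ for some vertex $v$ of the part. Subtract the targets of all vertices outside $Z$ from the total in (4). The remainder $\mathbf r$ lies in $3\Lambda$, and $\mathbf r/n$ is $\theta$-small. Write $\mathbf r/3$ as a sum of $|Z|/3$ vectors in $\Lambda$, each within $O(1)$ of their average. These are the targets of the triples in $Z$.

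In each graph, the differences between the target of $v$ and its vector $\mathbf h$ are $\theta$-small, lie in $\Lambda$ and sum to zero. Lemma 7 lifts them to a $\theta$-small function $\mathbf z$ with values in $\mathbb Z^{\mathcal B}$ and sum zero.

Write $\mathbf z=\sum_s\mathbf z_s$, where $\mathbf z_s$ is integral, $\theta$-small, supported on $R_s$ and of sum zero. To do so, let $\mathbf z_s$ agree with $\mathbf z$ on $I_s$, and spread the negative of its sum as evenly as possible over $Z$. What remains of $\mathbf z$ is supported on $Z$ and has sum zero, and we add it to $\mathbf z_1$.

Cut every part into triples. Expand $\mathbf z_s$ by Lemma 4, using the table from Lemma 5. For each $(P,j,S)$, attach 60 $(P,j,S)$-switches to $R_s$, with the ports that Lemma 5 provides for $(-1)^{|E(P)\setminus S|}\phi_{P,j}$. The list of switches and their tables is the same for $G$ and $H$. They have at most $\theta n$ inner vertices, which fit into the reserve when $\eta$ is small.

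Make each fibre a new part, and collect the remaining isolated vertices in one more part. A fibre and a port triple are joined either by a perfect matching or not at all, and which case holds does not depend on $g,g'$. So we still have a common equitable partition.

By Lemmas 2 and 3, the switches on $R_s$ add $\mathbf z_s(v)$ to the vector $\mathbf c$ of each $v\in R_s$, plus a constant vector that is the same in both graphs. Thus $\mathbf h$ is constant on every old part, with the same value in both graphs. By Lemma 3(i), the same holds on every fibre. Lemma 1 gives $G\equiv_{\mathcal F}H$.

We have made $O(n^2/N)+\theta n^2$ edits in total. Choosing $\eta$ small enough completes the proof. ∎

### B.2 Proof of Corollary 1

Suppose that the statement fails for some $\varepsilon$. Enumerating the pattern trees gives sequences $G_n,H_n$ that satisfy (a), with $|f(G_n)-f(H_n)|>\varepsilon$. Take $G_n',H_n'$ as in (b). Invariance gives $f(G_n')=f(H_n')$, which contradicts robustness. ∎

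## C Proofs of Section 4

### C.1 Proof of Proposition 1

Split the vertices into $\lfloor n/2\rfloor$ pairs and at most one isolated vertex. Join every two pairs by one of the two perfect matchings. The resulting $2^{\binom{\lfloor n/2\rfloor}2}$ graphs have a common equitable partition.

Swapping the vertices of all pairs is an automorphism, so $\mathbf h$ is constant on each pair. There are only $n^{O(n)}$ possibilities for the values of $\mathbf h$. The claim follows from Lemma 1 and the pigeonhole principle. ∎

### C.2 Proof of Theorem 2

We construct many base graphs and complete each of them with switches. The sheets are now $\Sigma=\{\pm1\}$.

Put $\delta=1/(20m)$. Choose $Y=\mathbb F_2^a$ so that the group $D=Y\times Y\times\mathbb F_2^3$ has order $u$ with $n^\delta/4<u\le n^\delta$. All characters of $D$ take values in $\{\pm1\}$.

**Step 1: blocks with a large kernel.** Fix a non-trivial character $\tau$ of $\mathbb F_2^3$, and regard it also as a character of $D$. Let $\Psi$ consist of the characters $\alpha\otimes1\otimes\beta$ and $1\otimes\alpha\otimes\beta$ with $\beta\ne\tau$. Note that $\Psi$ contains the trivial character.

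Every character of $D$ is a product of two non-trivial members of $\Psi$. Indeed, every character of $\mathbb F_2^3$ is a product of two characters outside $\{1,\tau\}$, since at most four of the eight choices for the first factor are excluded.

Let $\mathcal M$ be the set of $\pm1$ matrices $B$ indexed by $D$ such that $B\psi=B^{\mathsf T}\psi=0$ for all $\psi\in\Psi$. We claim that
$$\log_2|\mathcal M|\ge u^2-O(u^{3/2}\log u).\tag{5}$$

Classify the $\pm1$ matrices $B'$ indexed by $Y\times Y$ according to the vectors $B'f$ and $B'^{\mathsf T}f$, where $f$ ranges over all $\alpha\otimes1$ and $1\otimes\alpha$. These data consist of $O(u^{3/2})$ integers of absolute value at most $u$. So some class has at least $2^{(u/8)^2-O(u^{3/2}\log u)}$ members.

Choose 64 members $B'_{st}$ of this class freely, for $s,t\in\mathbb F_2^3$. The block matrix $(\tau(s)\tau(t)B'_{st})$ lies in $\mathcal M$, because $\sum_t\tau(t)\beta(t)=0$ for $\beta\neq\tau$. This proves (5).

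**Step 2: base graphs.** Take $u$ *layers*, each consisting of $\lfloor(n-n^{1-\delta})/u^2\rfloor$ *cells*. Each cell is a copy of $D$. The remaining vertices, at least $n^{1-\delta}$ of them, are isolated for now.

A *base graph* has no edges inside a layer. Between two cells in different layers, its adjacency matrix is $(J+B)/2$ for some block $B\in\mathcal M$, where $J$ is the all-ones matrix. By (5), there are
$$2^{\binom n2-O(n^{2-\delta/3})}\tag{6}$$
base graphs. Every vertex of a layer has exactly $u/2$ neighbours in each cell of every other layer.

Call a base graph $G$ *good* if, for any two vertices $v,v'$ in the same cell, $\mathbf c(G,v)-\mathbf c(G,v')$ lies in $u\mathbb Z^{\mathcal B}$ and is $O(n^{-1/4})$-small. We show that at least a $2^{-O(nu^3)}$ fraction of the base graphs are good.

*Divisibility.* Let $G^0$ be the base graph whose blocks all equal $(\tau(x+y))_{x,y}\in\mathcal M$. Translating all cells simultaneously is an automorphism of $G^0$, so its counts are constant on cells.

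Consider the $O(n)$ integers that count, at some vertex, the copies of a triangle-connected pattern in $\mathcal B$ or the homomorphisms from a cycle in $\mathcal B$. Let $f(G)=1$ if all of them agree modulo $2u$ with their values in $G^0$, and let $f(G)=0$ otherwise. The equality $f(G)=1$ implies the required divisibility.

Say that an $\mathbb F_2$-valued function has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ blocks. Each of our counts $X$ is a sum of indicators that depend on at most $m^2$ blocks. By Lucas's theorem, binary digit $i$ of $X$ is $\binom X{2^i}\bmod2$, which has degree at most $m^22^i$. Multiplying the conditions on all relevant digits shows that $f$ has degree at most some $d=O(nu)$.

Given any base graph $G$, restrict $f$ to the graphs that take each block from $G$ or from $G^0$. This is a non-zero multilinear polynomial of degree at most $d$ on a Boolean cube with origin $G$. Switching exactly the blocks of an inclusion-minimal monomial gives a graph with $f=1$.

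Every base graph is thus within $d$ blocks of one with $f=1$. The fraction of base graphs with $f=1$ is therefore at least $(n^22^{u^2})^{-d}=2^{-O(nu^3)}$.

*Smallness.* Let $A$ be the adjacency matrix of a uniformly random base graph. Since $\mathcal M=-\mathcal M$, its mean $\bar A$ is $1/2$ between different layers and zero elsewhere.

For vertex sets $X,X'$, the number $1_X^{\mathsf T}(A-\bar A)1_{X'}$ is a sum of at most $(n/u)^2$ independent centred terms, each bounded by $u^2$. By Hoeffding's inequality, all these numbers are at most $n^{7/4}$ in absolute value, except with probability
$$2\cdot4^n\exp\big(-n^{3/2}/(2u^2)\big).$$
This is negligible compared with $2^{-O(nu^3)}$.

Assume that the bound $n^{7/4}$ holds. In the sum defining $\hom(P,G^v)$, replace $A$ by $\bar A$ on the edges of $P$ that avoid the root, one edge at a time. The sum changes by $O(n^{7/4}n^{|P|-3})$. The result depends only on the numbers of neighbours of $v$ in the layers, so it is constant on cells. Non-injective homomorphisms contribute $O(n^{|P|-2})$, so the same estimate holds for copies. This proves the claim about good graphs.

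**Step 3: attaching switches.** Fix a good graph $G$. Write $(i,x)$ for the vertex $x\in D$ of cell $i$. For each non-trivial character $\chi$ of $D$, put
$$\mathbf z_\chi(i)=-\frac1u\sum_{x\in D}\chi(x)\,\mathbf c(G,(i,x)).$$
By goodness, these vectors are integral and $O(n^{-1/4})$-small. By Fourier inversion,
$$\mathbf c(G,(i,x))+\sum_{\chi\ne1}\chi(x)\,\mathbf z_\chi(i)\quad\text{does not depend on }x.\tag{7}$$

Every port will consist of one layer and some isolated *padding* vertices, and all ports will have the same symmetric table. Each of the four active states occurs on a quarter of the layer. Each of the four states with exactly one defined entry occurs on $p=\lfloor n^{2/3}\rfloor$ padding vertices.

For each layer and each $\chi\ne1$, apply Lemma 4 with this table to $\mathbf z_\chi$, viewed as a function on the cells of the layer. Write $\chi=\psi\psi'$ with non-trivial $\psi,\psi'\in\Psi$. For each $(P,j,S)$, choose sign vectors $\rho,\rho'$ indexed by these cells such that
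$$(\rho+\rho')/2=(-1)^{|E(P)\setminus S|}\phi_{P,j}.$$

Attach one $(P,j,S)$-switch for each of $\rho$ and $\rho'$. On the layer, the port for $\rho$ is
$$g(i,x)=\gamma_i\,\psi(x),\qquad g'(i,x)=\gamma_i\,\rho_i\,\psi'(x),$$
with signs $\gamma_i$ that are chosen below, separately for each switch.

Since $\psi$, $\psi'$ and $\chi$ are non-trivial, the four active states are equally frequent in each cell. The indicator that $(i,x)$ is marked equals $(1+\rho_i\chi(x))/2$. By Lemma 3, the vectors $\mathbf c(\Gamma,(i,x))$ of the switches for $\chi$ therefore add up to $\chi(x)\mathbf z_\chi(i)$ plus a constant.

There are $O(u^2\log n)$ switches. They have $O(u^2n^{1-1/(4m)})=o(n^{1-\delta})$ inner vertices.

**Step 4: orthogonality.** Regard all maps $g,g'$ as real vectors, equal to zero where they are undefined, and call them *port vectors*. The two vectors of one switch are orthogonal.

If all signs $\gamma_i$ are chosen independently at random, Hoeffding's inequality shows that with positive probability all other inner products are at most $u\sqrt n\log n$ in absolute value. Fix such a choice. These inner products are even integers.

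We now extend the vectors to *padding pairs* of new vertices. On such a pair, each vector is $(1,-1)$, $(-1,1)$ or zero. A pair that is used by exactly two vectors changes their inner product by $2$ or $-2$, as we wish, and changes no other inner product of distinct vectors.

In this way we make all port vectors mutually orthogonal, using $O(u^3\sqrt n\log^2n)\le p$ pairs per vector. No pair is used by both vectors of one switch. We then give each vector private pairs until it uses exactly $p$ pairs. Every port now has the announced table. The padding takes $o(n^{1-\delta})$ vertices, so the resulting graph $G^*$ fits on $n$ vertices.

**Step 5: the counts in $G^*$.** Partition the vertices into the cells, the padding pairs, the fibres and the set of unused vertices. This partition is equitable for $G$, for each switch $\Gamma_s$, and hence for $G^*$.

By (7) and Lemma 3(i), the function
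$$\mathbf c(G,v)+\sum_s\mathbf c(\Gamma_s,v)\tag{8}$$
is constant on each part. For triangle-connected patterns, it equals $\mathbf c(G^*,v)$ by Lemma 2. It remains to treat the cycles.

Let $A_0$ be the adjacency matrix of $G$, and let $A_1,A_2,\dots$ be those of the switches, all taken on $n$ vertices. The adjacency matrix of $G^*$ is $A^*=\sum_{s\ge0}A_s$. Let $V^\perp$ be the space of vectors that sum to zero on each part. Every $A_s$ preserves $V^\perp$.

For $s\ge1$, let $V_s\subseteq V^\perp$ be spanned by the two port vectors of $\Gamma_s$ and by the differences of the two unit vectors in each of its fibres. We make three observations.

- *$A_s$ maps $V^\perp$ into $V_s$.* A fibre difference is mapped to a combination of port vectors and fibre differences. An inner vertex in sheet $\sigma$ that is attached by a port vector $f$ has port neighbourhood with indicator $(|f|+\sigma f)/2$. As $|f|$ is constant on parts, the sum of $y\in V^\perp$ over this neighbourhood is $\sigma\langle f,y\rangle/2$. This again contributes a multiple of a fibre difference.
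- *$A_{s'}$ vanishes on $V_s$ for every other switch $s'$.* This follows from the same formula and from Step 4.
- *$A_0$ vanishes on $V_s$.* On each cell, a port vector is a multiple of a non-trivial member of $\Psi$. It is therefore annihilated by $J$, by every block and by every transposed block. Padding and inner vertices are isolated in $G$.

Since all the matrices are symmetric, the product of any two distinct ones is zero on $V^\perp$. The symmetric matrix $(A^*)^\ell-\sum_{s\ge0}A_s^\ell$ thus vanishes on $V^\perp$. Its entries depend only on the parts of their row and column, so its diagonal is constant on parts.

The diagonal of the $\ell$-th power of an adjacency matrix lists the rooted homomorphism counts of $C_\ell$. Together with (8), this shows that $\mathbf c(G^*,\cdot)$, and hence $\mathbf h(G^*,\cdot)$, is constant on every part.

**Step 6: counting.** The list of switches does not depend on $G$. So the parameters of the equitable partition are determined by the assignment of padding pairs to port vectors. This assignment and the values of $\mathbf h$ together have $2^{O(n\log n)}$ possibilities.

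The map $G\mapsto G^*$ is injective, since no edge between cells has changed. By (6), Lemma 1 and the pigeonhole principle, one class has at least
$$2^{\binom n2-O(n^{2-\delta/3})-O(nu^3)-O(n\log n)}=2^{\binom n2-O(n^{2-1/(60m)})}$$
members. ∎

### C.3 Proof of Corollary 2

Let $\mathcal K$ be the class from Theorem 2. Both random graphs lie in $\mathcal K$ with probability $2^{-O(n^{2-\varepsilon})}$, which gives the first claim.

The edit distance from a random graph to $\mathcal K$ is a 1-Lipschitz function of $\binom n2$ independent bits. Let $\mu$ be its mean. By McDiarmid's inequality, it is zero with probability at most $\exp(-2\mu^2/\binom n2)$. Hence $\mu=O(n^{2-\varepsilon/2})$. The upper tail of the same inequality gives the second claim. ∎

## D Proofs of Section 5

### D.1 Proof of Theorem 3

It suffices to treat $k=2$. For a vertex $v$, let $\pi_v$ be the stable partition obtained by giving $v$ its own colour and running WL.

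We use a standard consequence of the description of 2-WL by three-variable counting logic (Cai et al., 1992). If $G$ and $H$ are 2-WL-equivalent, then for every $v$ in $G$ there is $w$ in $H$ such that $\pi_v$ and $\pi_w$ form a common equitable partition.

We work over $\mathbb F_2$. The adjacency matrix $A$ of a random graph is a uniformly random alternating bilinear form. Changing basis gives the following fact: if $A$ has been revealed on a subspace $W$ and $x\notin W$, then $Ax$ is uniform on an affine subspace of codimension $\dim W+1$. Put $q=\lfloor n/30\rfloor$, and fix a 2-WL class.

**Case 1: some member has a partition $\pi_v$ with $r>q/2$ parts.** Every member of the class then has an equitable partition with the same parameters. There are at most $n^n$ choices for this ordered partition. Each choice determines $A$ on the $r$-dimensional span of the indicators of the parts. The class therefore has probability at most
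$$n^n\,2^{-\sum_{i=1}^r(n-i)}\le n^n\,2^{-r(n-1)/2}=2^{-\Omega(n^2)}.$$

**Case 2: in every member, every $\pi_v$ has at most $q/2$ parts.** We show that a random graph has this property with probability $2^{-\Omega(n^2)}$.

Let $E_v$ be the space of vectors that are constant on the parts of $\pi_v$. It contains the unit vector $e_v$ and the all-ones vector. It is closed under $A$ and under coordinatewise products.

We reveal $A$ in $q$ steps. We maintain subspaces $W\subseteq W'$, both initially zero, such that $A$ has been revealed on $W$.

- If $W=W'$, choose a new *current vertex* $v$ with $e_v\notin W$. Reveal $p=Ae_v$, and add $e_v$ to both spaces. The step *succeeds* if $p\notin W'$ and $p$ has between $n/3$ and $2n/3$ non-zero entries. In that case, add $p$ to $W'$.
- If $W\ne W'$, choose a vector $x\notin W$ among those added to $W'$ since the current vertex was chosen. Reveal $y=Ax$. Add $x$ to $W$, and add the coordinatewise products $py$ and $(1+p)y$ to $W'$. The step *succeeds* if $\dim W'$ grows by two.

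All vectors added since $v$ was chosen lie in $E_v$, and together with $W$ they span $W'$. So $\dim W'-\dim W\le\dim E_v$. A success raises this difference by one, and a failure lowers it by at most one. If every $E_v$ has dimension at most $q/2$, there must therefore be at least $q/4$ failures.

We always have $\dim W'\le2q$. Given the earlier steps, the revealed vector is uniform on a set of size at least $2^{n-q}$.

In a step of the first kind, at most $2^{2q}+2^{n+1}e^{-n/18}$ vectors cause failure, by Hoeffding's inequality. In a step of the second kind, failure means that one of $py$, $(1+p)y$ and $y$ lies in the old space $W'$. At most $3\cdot2^{2q+2n/3}$ vectors $y$ have this property.

For large $n$, each step thus fails with conditional probability at most $2^{-n/25}$. The probability of at least $q/4$ failures is at most $2^q2^{-nq/100}=2^{-\Omega(n^2)}$. ∎

### D.2 Proof of Corollary 3

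Fix a set of vertex pairs to be edited in each graph. The edited graphs are again independent and uniform. By Theorem 3, they are 2-WL-equivalent with probability at most $2^{-cn^2}$.

If $c'$ is small enough, there are at most $2^{cn^2/2}$ ways to choose two sets of at most $c'n^2$ pairs. A union bound finishes the proof. ∎
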